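\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\numberwithin{equation}{section}

\begin{document}

\title[The best probability of convergence without derivatives]
{The best probability of convergence of derivative-free methods for equality
constrained nonlinear least squares problems with $C^1$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

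\begin{abstract}
We ask what can be guaranteed for equality constrained nonlinear least squares
problems when only exact function values are available and the data are merely
continuously differentiable. Chen and Fan obtained approximate KKT points with
arbitrarily high probability under assumptions that include Lipschitz Jacobians
and bounded multiplier estimates. Consider problems with $n$ variables,
$1\le m<n$ constraints, a coercive objective and a unique minimizer that admits
Lagrange multipliers. We prove that the largest probability with which a
randomized derivative-free method can be guaranteed to drive the KKT residual of
its primal-dual iterates to zero is exactly $1/(m+1)$, however many evaluations
it uses. Over all feasible problems with a coercive objective this probability
is $0$, whereas it is $1$ when Jacobians are available. On this larger class,
probability one is recovered under a local error bound, or when the Jacobians are
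locally H\"older continuous, or when they have locally integrable weak
derivatives. In the last case no deterministic method suffices, already for two
variables and one constraint.
\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the problem
\begin{align}\label{prob}
\min_{x\in\R^n}\ \ & f(x):=\frac12\|r(x)\|^2,\nonumber\\
\text{s.t.}\ \ & c(x)=0,
\end{align}
where $r:\R^n\to\R^p$ and $c:\R^n\to\R^m$ are continuously differentiable,
$1\le m<n$, and only the values of $r$ and $c$ can be computed. Let $J^r$ and
$J^c$ be their Jacobian matrices. A method for \eqref{prob} is expected to
generate pairs $(x_k,y_k)$ along which the KKT residual
\begin{align}\label{res}
R(x,y)=\|J^r(x)^Tr(x)-J^c(x)^Ty\|+\|c(x)\|
\end{align}
tends to zero, unless it is attracted to an infeasible stationary point of
$\|c\|^2$.

When derivatives are available, their continuity is all that is needed. Every
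local minimizer is a limit of points $x_k$ with $R(x_k,y_k)\to0$ for suitable
$y_k$, without any constraint qualification, and penalization produces such
sequences (cf.\ \cite{AHM}). Orban and Siqueira \cite{OS} designed a
regularization method for \eqref{prob} that accommodates degenerate constraints.

For unconstrained problems, continuous differentiability is also enough without
derivatives, as Torczon \cite{Torczon} showed for pattern search. For
constrained problems, derivative-free analyses usually assume more. Lewis and
Torczon \cite{LT} worked with twice differentiable functions and tied the mesh
size to the multipliers and the penalty parameter. Liuzzi et al.\ \cite{LLS} used
a constraint qualification of Mangasarian--Fromovitz type. Chen and Fan
\cite{CF} combined the method of \cite{OS} with Jacobians obtained by orthogonal
spherical smoothing \cite{CF0}. Their Theorem 3.9 asserts that the KKT residual
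becomes small with arbitrarily high probability when the inner iterations
terminate. Two of its hypotheses are that the Jacobians are Lipschitz continuous
\cite[Assumption 3.1(i)]{CF} and that the multiplier estimates stay bounded
\cite[Assumption 3.3(iii)]{CF}.

The known lower bounds for derivative-free optimization mostly concern the number
of evaluations \cite{Kerger,Loginov} or the admissible noise \cite{JLGJ,PPTG}.
They do not decide whether these two hypotheses can be removed by a better method
that uses exact values and unlimited evaluations. We know of no earlier result on
that question.

We show that either hypothesis can be dispensed with, but not both, and we
determine exactly what is lost. Let $\cQ$ be the class of feasible problems
\eqref{prob} with $f(x)\to\infty$ as $\|x\|\to\infty$. Let $\cP\subset\cQ$ consist
of the problems whose global minimizer is unique and is a KKT point. The following
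table gives the best probability of $R(x_k,y_k)\to0$ that one derivative-free
method can guarantee on a whole class.
\begin{center}
\smallskip
\begin{tabular}{lcl}
\hline
Class of problems & Probability & Attained by\\
\hline
$\cQ$, local error bound at all feasible points & $1$ & a deterministic method\\
$\cQ$, locally H\"older Jacobians & $1$ & a deterministic method\\
$\cQ$, $r,c\in W^{2,1}_{\rm loc}$ & $1$ & a randomized method\\
$\cP$ & $1/(m+1)$ & a randomized method\\
$\cQ$ & $0$ & \\
\hline
\end{tabular}
\smallskip
\end{center}
With exact Jacobians every entry is $1$. In the third row randomization cannot be
avoided, already for $n=p=2$ and $m=1$.

The fourth row is the main result. On $\cP$ the minimizer can always be
approximated, and the difficulty lies in the multipliers. The value $1/(m+1)$ is
attained by guessing the rank of $J^c$ at the minimizer uniformly at random. In
the worst case, no amount of sampling improves on this blind guess. The hard
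problems have an affine feasible set, full rank at all feasible points other than
the minimizer, and no infeasible stationary point. So the other outcome allowed
in \cite{CF} is not available on them. By the second row, they cannot all have
H\"older continuous Jacobians.

Several ideas come from elsewhere. The underlying obstacle resembles
Bakushinskii's observation \cite{Bak} that an ill-posed problem cannot be
regularized in the worst case without knowing the error level. Here the values
are exact, and the unknown level is that of the truncation error. Success
thresholds of the form $1/N$, tied to teams of $N$ deterministic learners, were
found by Pitt \cite{Pitt} in inductive inference. Our category argument follows
the proof of the Banach--Steinhaus theorem. The use of Gaussian measures with
adaptive information is standard in information-based complexity \cite{TWW}.

Section \ref{sec2} defines the methods under consideration and presents two
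algorithms. Their convergence is proved in Section \ref{sec3}. Section \ref{sec4}
contains the matching bounds for arbitrary methods.

\section{Derivative-free algorithms for \eqref{prob}}\label{sec2}
We first fix the model of computation, and then give the algorithms that attain
the values in the table. They serve to show that the bounds are sharp, and no
practical efficiency is claimed for them.

\subsection{Methods and their probability of convergence}
Fix $n$, $m$ and $p$. A \emph{derivative-free method} $\cA$ consists of a random
seed $S$, with values in a standard Borel space, and of Borel rules. Given $S$ and
the history so far, the rules either evaluate $(r,c)$ exactly at a point or
announce the next pair $(x_k,y_k)$. There is no limit on memory or on the number
of evaluations between announcements. The method is \emph{deterministic} if it
ignores $S$. We write $R_k=R(x_k,y_k)$, and $R_k=\infty$ if the $k$-th pair is
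never announced. For a problem $P$, define
\begin{align}\label{Pi}
\Pi(\cA,P)=\inf_{\epsilon>0}\ \liminf_{k\to\infty}\ \P(R_k\le\epsilon).
\end{align}
By Fatou's lemma, $\P(R_k\to0)\le\Pi(\cA,P)$. We prove the positive results for
the smaller of these quantities and the negative results for the larger.

The conclusion of \cite[Theorem 3.9]{CF} corresponds to $\Pi=1$. It is worded for
one suitable index, but its proof concerns all large indices. This is the reading
of interest, because a list of all rational pairs contains approximate KKT points
without any evaluation. The residual $F$ of \cite{CF} has an extra variable
$z\approx r(x)$ and satisfies $R\le(2+\|J^r\|)\|F\|$. All our hard problems have
bounded $J^r$, so the negative results apply to $F$ as well.

\subsection{Approximate Jacobian matrices}
Let $\Phi=(r,c)$ and let $J$ be its Jacobian matrix. For a radius $\gamma>0$ and
an orthonormal basis $u_1,\dots,u_n$, the approximation used in \cite{CF} is
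\begin{align}\label{Js}
J_s(x)=\begin{bmatrix}J^r_s(x)\\ J^c_s(x)\end{bmatrix}
=\sum_{j=1}^n\frac{\Phi(x+\gamma u_j)-\Phi(x)}{\gamma}\,u_j^T .
\end{align}
The basis may be drawn independently at each use, as in \cite{CF}, or be fixed.
The fundamental theorem of calculus gives
\begin{align}\label{err}
\|J_s(x)-J(x)\|\le\sum_{j=1}^n\int_0^1
\|J(x+\vartheta\gamma u_j)-J(x)\|\,d\vartheta .
\end{align}
In particular, $J_s\to J$ as $\gamma\to0$, uniformly on bounded sets and over all
bases.

\subsection{Two algorithms}
Set
\[
\phi_k(x)=f(x)+\frac k2\|c(x)\|^2,
\]
and let $\hat x_k$ minimize $\phi_k$ on the finite grid
$k^{-1}\mathbb Z^n\cap[-k,k]^n$. For a matrix $A$, let $A^+$ be its pseudoinverse
and $[A]_\ell$ its singular value decomposition truncated to the $\ell$ largest
singular values, with $[A]_0=0$. Algorithm \ref{alg1} guesses a rank once and
never revises the guess.

\begin{algorithm}[ht]
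\caption{Multipliers from a random rank}\label{alg1}
\begin{algorithmic}[1]
\STATE Draw $\ell$ uniformly from $\{0,1,\dots,m\}$. Set $k:=1$.
\STATE Set $x_k=\hat x_k$, and compute $J_s(x_k)$ with $\gamma=1/k$.
\STATE Announce $(x_k,y_k)$, where
$y_k=\big([J^c_s(x_k)]_\ell^T\big)^+J^r_s(x_k)^Tr(x_k)$.
\STATE Set $k:=k+1$ and go to line 2.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg2} is a penalty method. Its input is a \emph{modulus}, that is,
a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$. As in
\cite{LT}, the sampling radius shrinks fast enough to offset the growth of the
penalty. In addition, the Jacobians are approximated at a randomly displaced
point. The \emph{deterministic version} takes $\tilde x=x$ and a fixed basis.

\begin{algorithm}[ht]
\caption{A derivative-free penalty algorithm}\label{alg2}
\begin{algorithmic}[1]
\STATE Set $k:=1$ and $i:=0$.
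\STATE Choose a starting point $x$, for example the current one. Set $\Delta=1/k$.
\STATE Set $i:=i+1$. Let $\gamma$ be the largest of $\Delta,\Delta/2,\Delta/4,\dots$
with $\omega(\gamma)\le i^{-3}\Delta^n$.
\STATE Draw $\tilde x$ uniformly from the ball with center $x$ and radius $\Delta$.
Compute $y=-kc(\tilde x)$ and
$g=J^r_s(\tilde x)^Tr(\tilde x)-J^c_s(\tilde x)^Ty$.
\STATE If $\|g\|\le1/k$, announce $(x_k,y_k)=(\tilde x,y)$, set $k:=k+1$ and go to
line 2.
\STATE Let $d=-\Delta g/\|g\|$. If $\phi_k(x+d)\le\phi_k(x)-\frac12\Delta\|g\|$, set
$x:=x+d$. Otherwise, set $\Delta:=\Delta/2$. Go to line 3.
\end{algorithmic}
\end{algorithm}

\section{Global convergence of the algorithms}\label{sec3}
We begin with the grid points and Algorithm \ref{alg1}.

\begin{lemma}\label{lemgrid}
Let a problem in $\cQ$ have optimal value $f^*$. Then
$\phi_k(\hat x_k)\le f^*+O(1/k)$, the sequence $\{\hat x_k\}$ is bounded, and its
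limit points are global minimizers.
\end{lemma}

\begin{proof}
For large $k$, some grid point lies within $\sqrt n/k$ of a minimizer. At that
point $f\le f^*+O(1/k)$ and $\|c\|=O(1/k)$, which gives the first claim. Hence
$f(\hat x_k)\le f^*+O(1/k)$ and $\|c(\hat x_k)\|^2=O(1/k)$. The other claims follow
from coercivity and continuity.
\end{proof}

\begin{theorem}\label{thmrank}
On every problem in $\cP$, Algorithm \ref{alg1} satisfies
$\P(R_k\to0)\ge1/(m+1)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lemgrid}, $x_k$ converges to the minimizer $x^*$, and so
$J_s(x_k)\to J(x^*)$. Put $A_k=J^c_s(x_k)$ and $A=J^c(x^*)$. With probability
$1/(m+1)$ we have $\ell=\operatorname{rank}A$. In that case
$\|[A_k]_\ell-A_k\|\le\|A-A_k\|$. Thus $[A_k]_\ell\to A$, and $[A_k]_\ell$ has rank
$\ell$ for large $k$. The pseudoinverse is continuous on matrices of a fixed rank
\cite{Stewart}, so $y_k\to y^*:=(A^T)^+\nabla f(x^*)$. Since $x^*$ is a KKT point,
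$\nabla f(x^*)$ lies in the range of $A^T$. Therefore $R_k\to R(x^*,y^*)=0$.
\end{proof}

The same proof applies to any method whose primal iterates converge to a KKT
point. For Algorithm \ref{alg2} we need only one of the following conditions.

\begin{assumption}\label{ass}
(i) Every feasible point has a neighborhood and a constant $\kappa_{eb}$ such that
$\operatorname{dist}(x,c^{-1}(0))\le\kappa_{eb}\|c(x)\|$ in that neighborhood.

(ii) For every ball $B$ there is $\kappa_B$ such that
\[
\sup_{x\in B}\|J(x+d)-J(x)\|\le\kappa_B\,\omega(\|d\|),\qquad 0<\|d\|\le1 .
\]

(iii) For every ball $B$ there is $\kappa_B$ such that
\[
\int_B\|J(x+d)-J(x)\|\,dx\le\kappa_B\,\omega(\|d\|),\qquad 0<\|d\|\le1 .
\]
\end{assumption}

The constants are not known to the algorithm. With the single choice
$\omega(\gamma)=1/\ln(e/\gamma)$, condition (ii) covers all locally H\"older
Jacobians. With the same choice, condition (iii) covers all
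$r,c\in W^{2,1}_{\rm loc}$, since the integral is then $O(\|d\|)$.

\begin{lemma}\label{leminner}
In every run of Algorithm \ref{alg2} in which the points $x$ remain bounded, all
pairs $(x_k,y_k)$ are announced.
\end{lemma}

\begin{proof}
Fix $k$. By \eqref{err}, $\gamma\le\Delta$ and uniform continuity, there is
$\bar\Delta>0$ such that $\Delta\le\bar\Delta$ implies
$\|g-\nabla\phi_k(x')\|\le1/(2k)$ whenever $\|x'-x\|\le\Delta$. If moreover
$\|g\|>1/k$, the mean value theorem gives
\[
\phi_k(x+d)-\phi_k(x)\le-\Delta\|g\|+\frac{\Delta}{2k}\le-\frac12\Delta\|g\|.
\]
So $\Delta$ is halved only finitely often. Each accepted step reduces
$\phi_k\ge0$ by at least $\Delta/(2k)$, hence there are finitely many of those too.
\end{proof}

\begin{theorem}\label{thmpen}
Suppose that one of the conditions in Assumption \ref{ass} holds. Almost surely,
if the points $x$ of Algorithm \ref{alg2} remain bounded, then either $R_k\to0$, or
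$\{x_k\}$ has a limit point $\bar x$ with $c(\bar x)\ne0$ and
$J^c(\bar x)^Tc(\bar x)=0$. Under (i) or (ii), the same is true for the
deterministic version. If $J_s$ is replaced by $J$, no condition is needed.
\end{theorem}

\begin{proof}
Consider a bounded run and put $e_k=\|J_s(x_k)-J(x_k)\|$. Then $e_k\to0$, because
$\gamma\le1/k$. By line 5,
\begin{align}\label{Rk}
R_k\le\frac1k+e_k\big(\|r(x_k)\|+\|y_k\|\big)+\|c(x_k)\|,
\qquad \|J^c_s(x_k)^Ty_k\|=O(1).
\end{align}
Dividing the second relation by $k$ gives $J^c(x_k)^Tc(x_k)\to0$. If some limit
point is infeasible, we are done. Otherwise $c(x_k)\to0$, and it remains to prove
$e_k\|y_k\|\to0$. This is trivial for exact Jacobians.

Assume (i). It suffices to show that $\{y_k\}$ is bounded. If it is not, pass to a
subsequence with $\|y_k\|\to\infty$ and $x_k\to\bar x$, where $\bar x$ is feasible.
Let $\bar x_k$ be a feasible point nearest to $x_k$. Then $\bar x_k\to\bar x$, and
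\[
c(x_k)=\big(J^c_s(x_k)+o(1)\big)(x_k-\bar x_k),\qquad
\|x_k-\bar x_k\|\le\kappa_{eb}\|c(x_k)\|
\]
for large $k$. Take the inner product with $y_k=-kc(x_k)$ and divide by
$\|c(x_k)\|$. By \eqref{Rk}, this yields $\|y_k\|\le O(1)+o(1)\|y_k\|$, a
contradiction.

For the other cases, let $e^{(i)}=\|J_s(\tilde x)-J(\tilde x)\|$ in the $i$-th pass
through line 4. The $k$-th pair is announced in a pass $i\ge k$, and
$\|y_k\|=O(k)$. So it suffices to show $i\,e^{(i)}\to0$. Under (ii), \eqref{err} and
line 3 give $e^{(i)}=O(i^{-3})$.

Assume (iii) and fix an integer $L$. Given the past and the basis, the density of
$\tilde x$ is at most a constant times $\Delta^{-n}$. If $\|x\|\le L$, it is
supported in the ball of radius $L+1$ about the origin. By \eqref{err} and line 3,
\[
\mathbb E\big[e^{(i)}\mathbf 1_{\{\|x\|\le L\}}\big]\le C_L\,i^{-3}.
\]
Thus, almost surely, $\sum_i i\,e^{(i)}\mathbf 1_{\{\|x\|\le L\}}<\infty$ for every
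$L$. On a bounded run this gives $i\,e^{(i)}\to0$.
\end{proof}

\begin{corollary}\label{corpen}
Take $x=\hat x_k$ in line 2 of Algorithm \ref{alg2}. In each case of Theorem
\ref{thmpen}, if the problem belongs to $\cQ$, then $R_k\to0$ almost surely.
\end{corollary}

\begin{proof}
Until the $k$-th announcement, $\phi_k(x)\le\phi_k(\hat x_k)\le f^*+O(1/k)$. Hence
the points $x$ are bounded and $\|c(x)\|^2=O(1/k)$. Since $\|x_k-x\|\le1/k$, all
limit points of $\{x_k\}$ are feasible.
\end{proof}

\section{Bounds for all derivative-free methods}\label{sec4}
We now prove that Theorem \ref{thmrank} is sharp. The idea is as follows. A large
multiplier can be spoiled by a perturbation that the method does not notice.
Therefore, on problems of a given rank, success requires that the method reserve
some probability for multipliers below a fixed bound. That probability stays
reserved on nearby problems of the next rank, where larger multipliers are needed.
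Each of the ranks $0,1,\dots,m$ thus uses up its own share.

\subsection{A family of problems}
Write $x=(v,t)\in\R^{n-m}\times\R^m$, and define
\[
w(x)=\frac{\|x\|^2}{1+\|x\|^2},\qquad
q(x)=\frac{w(x)\min\{1,|t_1|,\dots,|t_m|\}}{4(1+\|x\|)} .
\]
The function $q$ is continuous, is at most $1/4$, and vanishes exactly on the null
set $K=\{x:t_1t_2\cdots t_m=0\}$.

Let $\cH$ be the set of tuples $h=(h_0,\dots,h_m)$ of bounded $C^1$ functions with
bounded gradients, of the form $h_0=h_0(t)$ and $h_j=h_j(v,t_j)$, such that
\[
h_0(0)=0,\qquad h_j(v,0)=0,\qquad \partial_{t_j}h_j\ge0\qquad(j=1,\dots,m).
\]
Let $\|h\|_0=\max_j\sup|h_j|$ and
$\|h\|_1=\max\{\|h\|_0,\max_j\sup\|\nabla h_j\|\}$. Topological notions refer to
$\|\cdot\|_1$, for which $\cH$ is complete. Put
\[
a_j(h)=\partial_{t_j}h_0(0),\qquad \sigma_j(h)=\partial_{t_j}h_j(0,0).
\]
A \emph{slice} is a subset of $\cH$ obtained by prescribing some of these $2m$
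numbers. Slices are closed, hence complete.

A method with exact values could detect an arbitrarily small change of $h$. To
prevent this we add a small Gaussian field. For each open ball with rational center
and radius whose closure misses $K$, take a smooth function that is positive on the
ball and zero outside it. Multiply it by $1$ and by each coordinate function.
Enumerate all these products as $\varphi_1,\varphi_2,\dots$, fix a small $\eta>0$,
and scale them by positive constants so that
$|\varphi_l|+\|\nabla\varphi_l\|\le\eta2^{-l}q$. With independent standard normal
variables $\xi=(\xi_{jl})$, set
\[
G_j=\sum_{l\ge1}\xi_{jl}\varphi_l,\qquad j=0,\dots,m .
\]
These functions are almost surely $C^1$. Let $\cG$ be the event that
$\eta\sum_l2^{-l}|\xi_{jl}|\le1$ for all $j$. By Markov's inequality,
\begin{align}\label{good}
\P(\cG)\ge1-(m+1)\eta,\qquad\text{and}\qquad
|G_j|+\|\nabla G_j\|\le q\ \text{ on }\cG .
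\end{align}

The values and first partial derivatives of $G_0,\dots,G_m$ at finitely many
distinct points outside $K$ are linearly independent Gaussian variables. Indeed, a
linear relation among them would, for each $j$, annihilate every $\varphi_l$. A
small ball isolates one of the points, and the combinations of the functions
attached to that ball have arbitrary value and gradient there.

Let $P(h,G)$ be problem \eqref{prob} with $r_2=\dots=r_p=0$ and
\begin{align}\label{family}
r_1(x)=\sqrt{1+\|x\|^2}+h_0(t)+G_0(x),\qquad
c_j(x)=w(x)t_j+h_j(v,t_j)+G_j(x).
\end{align}

\begin{lemma}\label{lemfam}
Let $h\in\cH$ with $\|h\|_1<1/4$. On the event $\cG$, the problem $P(h,G)$ has the
following properties.
\begin{itemize}
\item[(i)] It belongs to $\cQ$ and has bounded Jacobians. Its feasible set is
$\{t=0\}$, and its unique minimizer is $0$. The matrix $J^c$ has full row rank at all
other feasible points, and $(J^c)^Tc\ne0$ at all infeasible points.
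\item[(ii)] $R(x,y)=0$ if and only if $x=0$ and
\begin{align}\label{mult}
\sigma_j(h)\,y_j=a_j(h),\qquad j=1,\dots,m .
\end{align}
\item[(iii)] If \eqref{mult} has no solution with $\|y\|\le M$, then there is
$\epsilon\in(0,1)$, independent of $G$, such that $R(x,y)>\epsilon$ for all $x$ and
all $\|y\|\le M$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{good}, the Jacobians are bounded uniformly in $G$, and
$r_1\ge\|x\|-\frac12$. If $t_j=0$, then $c_j(x)=0$. If $t_j\ne0$, we use
$t_jh_j\ge0$, $\partial_{t_j}h_j\ge0$ and $\nabla w(x)^T(0,t)\ge0$ to obtain
\begin{align}\label{sign}
\operatorname{sign}(t_j)\,c_j(x)\ge\tfrac34w(x)|t_j|,\qquad
\operatorname{sign}(t_j)\,\nabla c_j(x)^T(0,t)\ge\tfrac34w(x)|t_j| .
\end{align}
So the feasible set is $\{t=0\}$, and $(0,t)^TJ^c(x)^Tc(x)>0$ outside it.

At a feasible point $(v,0)$, the field $G$ and its gradient vanish. There
$f=\frac12(1+\|v\|^2)$ and $\nabla_vf=v$. The only possibly nonzero entry of
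$\nabla c_j$ is $\partial_{t_j}c_j=w+\partial_{t_j}h_j$, which is positive if
$v\ne0$. At the origin it equals $\sigma_j(h)$, and $\partial_{t_j}f=a_j(h)$. This
proves (i) and (ii).

Suppose that (iii) fails. Then the residual tends to zero along a sequence of points
$x^i$, multipliers $\|y^i\|\le M$ and fields $G^i$ that obey \eqref{good}. Since
$\|\nabla r_1\|\ge\|x\|/\sqrt{1+\|x\|^2}-\frac12$, we have $\|\nabla f\|\to\infty$ as
$\|x\|\to\infty$, uniformly in $G$. Hence a subsequence of $(x^i,y^i)$ converges to
some $(\bar x,\bar y)$. By \eqref{sign}, $\bar t=0$, so $q(x^i)\to0$. Thus
$(\bar x,\bar y)$ has zero residual for $P(h,0)$, which contradicts (ii).
\end{proof}

\subsection{Randomized methods}
Fix a method $\cA$ with seed $S$. Let $D$ be a standard normal vector in $\R^n$,
with $S$, $D$ and $\xi$ independent. We run $\cA$ on the translate
$x\mapsto\Phi(x+D)$ of $P(h,G)$ and write $\P_h$ for the resulting probability. We
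add $D$ to all points proposed by $\cA$, so that they refer to $P(h,G)$ itself.
Define
\[
\alpha_k(h,M)=\P_h(\|y_k\|>M),\qquad
\beta_k(h,M)=\P_h(\|y_k\|>M,\ R_k>1),
\]
where both events include the requirement that the $k$-th pair be announced.

The \emph{$k$-th record} consists of $S$, $D$ and a finite list of numbers. The list
starts with the values of $r_1,c_1,\dots,c_m$ at the distinct points evaluated before
the $k$-th announcement. It continues with their values at $x_k$, if this point is
new, and ends with the partial derivatives of $G_0,\dots,G_m$ at $x_k$. These last
entries are not shown to $\cA$. Let $\mu_{h,k}$ be the law of the record on the event
that the $k$-th pair is announced. The record determines $(x_k,y_k)$. Moreover,
\begin{align}\label{Lambda}
R_k=\Lambda\big(\text{record},\nabla h(x_k)\big),
\end{align}
where $\Lambda$ is given by \eqref{res} and \eqref{family}. It does not depend on
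$h$ and is continuous in its second argument.

\begin{lemma}\label{lemrec}
Let $h\in\cH$ and $k\ge1$.
\begin{itemize}
\item[(i)] $\P_h$-almost surely, no evaluated or announced point lies in $K$.
\item[(ii)] For every $\delta>0$ there is $\tau>0$ such that
$\mu_{h',k}(E)\ge\mu_{h,k}(E)-\delta$ for all Borel sets $E$ and all $h'\in\cH$ with
$\|h'-h\|_0\le\tau$.
\item[(iii)] $\alpha_k(\cdot,M)$ is lower semicontinuous for $\|\cdot\|_0$, and
$\beta_k(\cdot,M)$ is lower semicontinuous for $\|\cdot\|_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Interrupt the run as soon as a point of $K$ is proposed. Until then, the $i$-th
number of the list has the form $z_i=\langle b_i,\xi\rangle+\zeta_i$. The square
summable vector $b_i$ is a Borel function of $(S,D,z_1,\dots,z_{i-1})$ that does not
depend on $h$. The number $\zeta_i$ is a function of the same arguments. It involves
$h$ at most through an additive term, namely the value of one $h_j$ at the point in
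question.

The vectors $b_i$ are linearly independent. Let $o_1,o_2,\dots$ be their
Gram--Schmidt orthonormalization. The coordinate of a standard Gaussian sequence
along a unit vector is independent of its projection on the orthogonal complement.
By induction, $\langle o_i,\xi\rangle$ is therefore standard normal given
$(S,D,z_1,\dots,z_{i-1})$. So $z_i$ is conditionally Gaussian. Its variance is
positive and independent of $h$, and its mean is affine in $\zeta_1,\dots,\zeta_i$.

Let $\nu$ be the product of the law of $(S,D)$ and the Lebesgue measure on the
disjoint union of the spaces $\R^N$, $N\ge0$. Multiplying the conditional densities
shows that completed and interrupted records have a density $p_h$ with respect to
$\nu$. It also shows that $p_{h'}\to p_h$ pointwise as $\|h'-h\|_0\to0$.

For a fixed seed and a fixed list, the at most countably many points that $\cA$
proposes, in its own coordinates, do not depend on $D$. Since $K$ is a null set,
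almost no $D$ moves one of them into $K$. By Fubini's theorem, the interrupted
records form a $\nu$-null set. As $k$ is arbitrary, this proves (i).

Next, $\mu_{h,k}(E)-\mu_{h',k}(E)\le\int\max\{p_h-p_{h'},0\}\,d\nu$. The right side
tends to zero by dominated convergence, which proves (ii) and the first part of
(iii). Finally, let $E_{h'}$ be the set of records with $\|y_k\|>M$ and
$\Lambda(\text{record},\nabla h'(x_k))>1$. If $\|h'-h\|_1\to0$, every record in $E_h$
eventually lies in $E_{h'}$. By (ii) and Fatou's lemma,
$\liminf\mu_{h',k}(E_{h'})\ge\mu_{h,k}(E_h)$.
\end{proof}

The next lemma shows that large multipliers can be spoiled.

\begin{lemma}\label{lemspoil}
For all $\rho,\delta>0$ there is $M_0(\rho,\delta)$ with the following property. For
all $h\in\cH$, $k\ge1$ and $M\ge M_0$, there is $h'\in\cH$ with the same numbers
$a_j,\sigma_j$ as $h$ such that
\[
\|h'-h\|_1\le\rho,\qquad \beta_k(h',M)\ge\alpha_k(h,M)-\delta .
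\]
\end{lemma}

\begin{proof}
Write $x_k=(v,t)$ and $y_k=y$. By Lemma \ref{lemrec}(i), there is $\tau>0$ with
$\mu_{h,k}(\min_j|t_j|<\tau)\le\delta/3$. Let $\chi$ be smooth, odd and
nondecreasing, equal to $0$ near $0$ and to $1$ on $[\tau,\infty)$. For $N>0$ and
$\theta\in[0,2\pi]^m$, set $h'_0=h_0$ and
\[
h'_j(v,t_j)=h_j(v,t_j)+\frac{\rho}{2N}\big(1+\sin(Nv_1+\theta_j)\big)\chi(t_j).
\]
Then $h'\in\cH$, and the numbers $a_j,\sigma_j$ are unchanged. Since
$\|h'-h\|_0\le\rho/N$, we can fix $N$ so large that, for every $\theta$, we have
$\|h'-h\|_1\le\rho$ and Lemma \ref{lemrec}(ii) applies with $\delta/3$.

Now let $\theta$ be uniformly distributed, and fix a record with $\|y\|>M$ and
$\min_j|t_j|\ge\tau$. The $v_1$-component of the gradient of the Lagrangian gives
\[
\Lambda\big(\text{record},\nabla h'(x_k)\big)\ge
\Big|Z-\frac\rho2\sum_{j=1}^m\operatorname{sign}(t_j)\,y_j\cos(Nv_1+\theta_j)\Big|,
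\]
where $Z$ does not depend on $\theta$. Choose $j$ with $|y_j|\ge M/\sqrt m$ and
condition on the other phases. The right side is at most $1$ only if
$\cos(Nv_1+\theta_j)$ lies in a certain interval of length $4\sqrt m/(\rho M)$. The
cosine of a uniform angle has a uniformly continuous distribution function. So this
event has probability at most $\delta/3$ once $M\ge M_0(\rho,\delta)$.

By Fubini's theorem, some $\theta$ satisfies
$\mu_{h,k}(E_{h'})\ge\alpha_k(h,M)-2\delta/3$, with $E_{h'}$ as in the previous
proof. Hence $\beta_k(h',M)=\mu_{h',k}(E_{h'})\ge\alpha_k(h,M)-\delta$.
\end{proof}

We can now show that success uses up probability.

\begin{lemma}\label{lemstep}
Let $\cU$ be a nonempty relatively open subset of a slice, and let
$\kappa,\lambda,M$ be real numbers. Suppose that every $h\in\cU$ satisfies
$\|h\|_1<1/4$ and the following conditions:
\begin{itemize}
\item[(a)] $\liminf_k\P_h(\cG\cap\{R_k\le\epsilon\})>\kappa$ for every $\epsilon>0$;
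\item[(b)] \eqref{mult} has no solution with $\|y\|\le M$;
\item[(c)] $\alpha_k(h,M)\le\lambda$ for all $k\ge M$.
\end{itemize}
Then there are a nonempty relatively open set $\cV\subset\cU$ and $M'>0$ such that
\[
\alpha_k(h,M')\le\lambda-\kappa\qquad\text{for all } h\in\cV,\ k\ge M'.
\]
\end{lemma}

\begin{proof}
Suppose that no such $\cV$ and $M'$ exist. For $i\ge1$, put
\[
\mathcal O_i=\{h\in\cU:\ \beta_k(h,i)>\lambda-\kappa-1/i\ \text{ for some }k\ge i\}.
\]
This set is relatively open by Lemma \ref{lemrec}(iii). To see that it is dense in
$\cU$, take an open ball of the slice that lies in $\cU$, with radius $2\rho$. Let
$M'=\max\{i,M_0(\rho,1/i)\}$. By our supposition, the concentric ball of radius
$\rho$ contains some $h$ with $\alpha_k(h,M')>\lambda-\kappa$ for some $k\ge M'$.
Lemma \ref{lemspoil} gives $h'$ in the larger ball with
\[
\beta_k(h',i)\ge\beta_k(h',M')>\lambda-\kappa-1/i .
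\]

By Baire's theorem, some $h\in\cU$ lies in every $\mathcal O_i$. Let $k_i\ge i$ be
the corresponding indices, and take $\epsilon$ from (b) and Lemma
\ref{lemfam}(iii). For $i\ge M$, the events
\[
\cG\cap\{R_{k_i}\le\epsilon\}\qquad\text{and}\qquad
\{\|y_{k_i}\|>i,\ R_{k_i}>1\}
\]
are disjoint, and both imply $\|y_{k_i}\|>M$. By (c), the first has probability at
most $\lambda-(\lambda-\kappa-1/i)=\kappa+1/i$. This contradicts (a).
\end{proof}

For $j=0,\dots,m$, define the slice
\[
\cH_j=\{h\in\cH:\ a_l(h)=\sigma_l(h)=0\ \text{ for all } l>j\}.
\]
A bound on $\alpha_k$ passes from one of these slices to the next.

\begin{lemma}\label{lemlift}
Let $1\le j\le m$, $h^*\in\cH_{j-1}$ and $\rho>0$. If $\alpha_k(h,M)\le\lambda$ for
all $h\in\cH_{j-1}$ with $\|h-h^*\|_1<6\rho$, then the same inequality holds for all
$h\in\cH_j$ with $\|h-h^*\|_1<\rho$.
\end{lemma}

\begin{proof}
Let $h\in\cH_j$ with $\|h-h^*\|_1<\rho$. Then $|a_j(h)|<\rho$ and
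$\|\nabla h_j(0,0)\|=\sigma_j(h)<\rho$. Take a smooth function $\psi$ that is $0$ on
$(-\infty,\frac12]$ and $1$ on $[1,\infty)$, with $0\le\psi'\le3$. For $\tau>0$,
define $h^\tau$ by changing two components of $h$:
\[
h^\tau_0=h_0-a_j(h)\,t_j\big(1-\psi(|t_j|/\tau)\big),\qquad
h^\tau_j=h_j\,\psi\big(\|(v,t_j)\|/\tau\big).
\]
Since $t_jh_j\ge0$, we still have $\partial_{t_j}h^\tau_j\ge0$. Hence
$h^\tau\in\cH_{j-1}$, and $\|h^\tau-h\|_0\to0$ as $\tau\to0$.

For small $\tau$, we have $\|\nabla h_j\|\le\rho$ and $|h_j|\le\rho\tau$ on the set
$\|(v,t_j)\|\le\tau$. The product rule then gives $\|h^\tau-h\|_1\le4\rho$. Thus
$\alpha_k(h^\tau,M)\le\lambda$, and Lemma \ref{lemrec}(iii) yields
$\alpha_k(h,M)\le\lambda$.
\end{proof}

Lemmas \ref{lemstep} and \ref{lemlift} lead to the main result.

\begin{theorem}\label{thmmain}
Let $1\le m<n$ and $p\ge1$. Every derivative-free method $\cA$ satisfies
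\[
\inf_{P\in\cP}\Pi(\cA,P)\le\frac1{m+1},\qquad \inf_{P\in\cQ}\Pi(\cA,P)=0 .
\]
Both statements remain true if $P$ is restricted to translates of problems with the
properties in Lemma \ref{lemfam}(i). Consequently,
\[
\max_{\cA}\inf_{P\in\cP}\P(R_k\to0)=\max_{\cA}\inf_{P\in\cP}\Pi(\cA,P)=\frac1{m+1}.
\]
\end{theorem}

\begin{proof}
Let $\Pi_0$ be the infimum over the restricted problems in $\cP$, and suppose that
$\Pi_0>\kappa>1/(m+1)$. By \eqref{good}, we can choose $\eta$ so that
$\Pi_0\P(\cG)>\kappa$. Suppose that $\|h\|_1<1/4$ and that \eqref{mult} is solvable.
On $\cG$, every translate of $P(h,G)$ is then one of the restricted problems in
$\cP$. Conditioning on $(\xi,D)$ and using Fatou's lemma, we obtain
\begin{align}\label{fatou}
\liminf_{k\to\infty}\P_h(\cG\cap\{R_k\le\epsilon\})\ge\Pi_0\P(\cG)>\kappa
\qquad\text{for all }\epsilon>0 .
\end{align}

For $j=0,\dots,m$, we construct a nonempty relatively open set $\cU_j\subset\cH_j$
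and a number $M_j$ such that every $h\in\cU_j$ has these properties:
\begin{itemize}
\item $\|h\|_1<1/4$ and $\sigma_1(h),\dots,\sigma_j(h)>0$;
\item conditions (b) and (c) of Lemma \ref{lemstep} hold with $M=M_j$ and
$\lambda=1-j\kappa$.
\end{itemize}
The first property makes \eqref{mult} solvable, so condition (a) holds by
\eqref{fatou}.

For $j=0$, take $\cU_0=\{h\in\cH_0:\|h\|_1<1/4\}$ and $M_0=-1$. Then (b) and (c) are
trivial. Given $\cU_{j-1}$, Lemma \ref{lemstep} provides $\cV\subset\cU_{j-1}$ and
$M_j>0$ with $\alpha_k(\cdot,M_j)\le1-j\kappa$ on $\cV$ for all $k\ge M_j$. Choose a
ball of $\cH_{j-1}$ inside $\cV$, with center $h^*$ and radius $6\rho$. Let $\cU_j$
consist of all $h\in\cH_j$ such that
\[
\|h-h^*\|_1<\rho,\quad \|h\|_1<\tfrac14,\quad
\sigma_1(h),\dots,\sigma_j(h)>0,\quad a_j(h)>M_j\sigma_j(h).
\]
This set is relatively open. It is nonempty, since for small $\sigma>0$ we may add
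$\sigma\tanh t_j$ to $h^*_j$ and $(M_j+1)\sigma\tanh t_j$ to $h^*_0$. The last
inequality gives (b), and Lemma \ref{lemlift} gives (c).

One more application of Lemma \ref{lemstep}, to $\cU_m$, produces a probability that
is at most $1-(m+1)\kappa<0$. This contradiction proves the bound for $\cP$.
Theorem \ref{thmrank} shows that it is attained.

Now let $\Pi_0$ be the infimum over the restricted problems in $\cQ$, and suppose
that $\Pi_0>\kappa>0$. For small $\eta$, \eqref{fatou} holds for all $\|h\|_1<1/4$.
Consider the nonempty set
\[
\cU=\{h\in\cH:\ \sigma_1(h)=0,\ a_1(h)=\tfrac18,\ \|h\|_1<\tfrac14\}.
\]
Here \eqref{mult} has no solution at all, so (b) holds for every $M$. Starting from
$M=-1$ and $\lambda=1$, we may apply Lemma \ref{lemstep} any number of times in
succession. After more than $1/\kappa$ applications, we again reach a negative
probability.
\end{proof}

\begin{corollary}
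Let $1\le m<n$. There are $m+1$ deterministic derivative-free methods such that, on
each problem in $\cP$, at least one of them achieves $R_k\to0$. No $m$ deterministic
derivative-free methods have this property.
\end{corollary}

\begin{proof}
For the first claim, fix the basis and the value of $\ell$ in Algorithm \ref{alg1}.
If $m$ methods sufficed, choosing one of them at random would succeed with
probability at least $1/m$, contrary to Theorem \ref{thmmain}.
\end{proof}

\subsection{Deterministic methods}
By Corollary \ref{corpen}, one randomized method converges almost surely on all
problems in $\cQ$ with data in $W^{2,1}_{\rm loc}$. We finish by showing that no
deterministic method does so. The problem is the projection of a point onto a line.

\begin{theorem}\label{thmdet}
Let $n=p=2$, $m=1$ and $r(v,t)=(v,t-1)$. For every deterministic derivative-free
method there is $c\in C^1\cap W^{2,1}_{\rm loc}$, with $c(v,0)=0$ and
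$\partial_tc\ge t^2$, for which $R_k$ does not tend to zero.
\end{theorem}

\begin{proof}
Suppose that the method converges for every such $c$. Fix a smooth function $b$
supported in $[-1,1]$ with $b(0)=0$ and $b'(0)=1$. We construct smooth admissible
functions $c^i$ that equal $t^3$ on strips $|t|\le\tau_i$. We start with $c^0=t^3$,
$\tau_0=1$ and $k_0=0$.

Run the method on $c^{i-1}$, and write $x_k=(v_k,t_k)$. Since
$|c^{i-1}|\ge|t|^3/3$, we have $t_k\to0$. So for large $k$,
\[
R_k\ge\max\{|v_k|,\ |t_k-1-3y_kt_k^2|\}.
\]
It follows that $v_k\to0$, that $|y_k|\to\infty$, and that $t_k\ne0$ for large $k$.
Choose $k=k_i>k_{i-1}$ with $0<|t_k|<\tau_{i-1}$, $|v_k|\le1$ and $|y_k|\ge2^{i+1}$,
and set $\tau_i=|t_k|/2$. Take a smooth function $\chi$ with values in $[0,1]$,
supported in $\tau_i<|t|<\tau_{i-1}$, with $\chi(t_k)=1$. Put
\[
c^i=c^{i-1}+g_i,\qquad
g_i(v,t)=2^{-i}\delta\,b\Big(\frac{v-v_k}{\delta}\Big)\chi(t).
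\]
The function $g_i$ vanishes for $v=v_k$ and for $|v-v_k|\ge\delta$. For small
$\delta>0$, it therefore vanishes at the finitely many points evaluated before the
$k_i$-th announcement. Moreover, $\sup|\partial_vg_i|\le2^{-i}\sup|b'|$ and
$\int|\partial_v^2g_i|\le2^{1-i}\int|b''|$. The suprema of $|g_i|$ and
$|\partial_tg_i|$, and the $L^1$ norms of the other second derivatives, are
$O(\delta)$. So we can also arrange that $|\partial_tg_i|\le t^2$, and that the
$C^1$ and $W^{2,1}$ norms of $g_i$ are at most $C2^{-i}$, where $C$ depends only on
$b$.

The functions $g_i$ have disjoint supports, so $c=t^3+\sum_ig_i$ is admissible. By
induction, the method receives the same values for $c$ as for $c^{i-1}$ up to the
$k_i$-th announcement. Hence, for $c$ and $k=k_i$,
\[
R_k\ge|v_k-y_k\,\partial_vc(x_k)|=|v_k-2^{-i}y_k|\ge1 .
\]
This holds for every $i$, which contradicts the assumed convergence.
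\end{proof}

\begin{thebibliography}{99}

\bibitem{AHM}
R.~Andreani, G.~Haeser and J.~M. Mart\'inez,
\emph{On sequential optimality conditions for smooth constrained optimization},
Optimization, 60 (2011), pp.~627--641.

\bibitem{Bak}
A.~B. Bakushinskii,
\emph{Remarks on choosing a regularization parameter using the quasi-optimality and
ratio criterion},
USSR Comput. Math. Math. Phys., 24 (1984), pp.~181--182.

\bibitem{CF0}
X.~Chen and J.~Fan,
\emph{On the global complexity of a derivative-free Levenberg--Marquardt algorithm
via orthogonal spherical smoothing},
arXiv:2407.12542, 2024.

\bibitem{CF}
X.~Chen and J.~Fan,
\emph{A derivative-free regularization algorithm for equality constrained nonlinear
least squares problems},
arXiv:2507.05623, 2025.

\bibitem{JLGJ}
C.~Jin, L.~T. Liu, R.~Ge and M.~I. Jordan,
\emph{On the local minima of the empirical risk},
in Advances in Neural Information Processing Systems, 2018.

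\bibitem{Kerger}
P.~Kerger,
\emph{Closing the oracle-complexity gap in derivative-free convex optimization: a
near-quadratic lower bound from exact function values},
arXiv:2607.13335, 2026.

\bibitem{LT}
R.~M. Lewis and V.~Torczon,
\emph{A globally convergent augmented Lagrangian pattern search algorithm for
optimization with general constraints and simple bounds},
SIAM J. Optim., 12 (2002), pp.~1075--1089.

\bibitem{LLS}
G.~Liuzzi, S.~Lucidi and M.~Sciandrone,
\emph{Sequential penalty derivative-free methods for nonlinear constrained
optimization},
SIAM J. Optim., 20 (2010), pp.~2614--2635.

\bibitem{Loginov}
T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn and A.~Gasnikov,
\emph{Minimax oracle call complexity, rounds and admissible noise in zeroth-order
optimization of highly smooth functions},
arXiv:2610.05517, 2026.

\bibitem{OS}
D.~Orban and A.~S. Siqueira,
\emph{A regularization method for constrained nonlinear least squares},
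Comput. Optim. Appl., 76 (2020), pp.~961--989.

\bibitem{PPTG}
D.~Pasechnyuk-Vilensky, I.~Pavlov, M.~Tak\'a\v{c} and A.~Gasnikov,
\emph{Information-theoretic upper bounds for deterministic noise in zeroth-order
convex optimization},
arXiv:2306.16371.

\bibitem{Pitt}
L.~Pitt,
\emph{Probabilistic inductive inference},
J. ACM, 36 (1989), pp.~383--433.

\bibitem{Stewart}
G.~W. Stewart,
\emph{On the continuity of the generalized inverse},
SIAM J. Appl. Math., 17 (1969), pp.~33--45.

\bibitem{Torczon}
V.~Torczon,
\emph{On the convergence of pattern search algorithms},
SIAM J. Optim., 7 (1997), pp.~1--25.

\bibitem{TWW}
J.~F. Traub, G.~W. Wasilkowski and H.~Wo\'zniakowski,
\emph{Information-Based Complexity},
Academic Press, 1988.

\end{thebibliography}

\end{document}
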